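# The number of directions needed by directional quantile classifiers under log-concave location shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a directional quantile classifier with $N$ directions can come to the Bayes rule, counting a direction once for each quantile level at which it is used. We consider two equally likely populations in $\mathbb R^p$ whose log-concave densities differ by a location shift, and we let directions, levels and weights be chosen optimally. For large $p$, the worst-case ratio of the misclassification rate to the Bayes rate is infinite when $N<p$. Its logarithm is of exact order $-p\log(1-N^{-2/p})$ when $p+4\le N\le e^{p^2}$. In particular, $p^{p/2}e^{O(p)}$ directions are necessary and sufficient to guarantee at most twice the Bayes rate. For any subexponential number of directions, we also construct such populations whose Bayes rate tends to zero while the best directional quantile classifier has a rate tending to $1/2$.

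## 1. Introduction

Quantile-based classifiers allocate an observation to the population whose quantiles are nearest to it. Hall, Titterington and Xue (2009) used componentwise medians. Hennig and Viroli (2016) allowed a general level, and proved Bayes optimality for univariate densities that cross once. Lai and McLeod (2020) added weights and obtained Bayes optimality for independent asymmetric Laplace inputs. Berrettini, Hennig and Viroli (2025) proved consistency of variable-wise levels and scales. To account for dependence, Farcomeni, Geraci and Viroli (2020) replaced coordinates by projections, which gives the directional quantile classifier (DQC).

The first two theorems of Farcomeni et al. concern the best level for a given direction and the best direction for a given level. Joint optimisation is left open. Their third theorem states that the misclassification rate vanishes under a location shift that is visible in sufficiently many directions, and they stress that the number of directions need only grow like the dimension $p$. We ask how far such guarantees can go when levels, directions and weights are all optimised and the benchmark is the Bayes rule.

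We answer this for two equally likely log-concave populations that differ by a shift. Whatever the dependence among the variables, a DQC with population quantiles and non-negative weights can approach the Bayes rate (Theorem 1). For large $p$ and $p+4\le N\le e^{p^2}$, we find the worst-case loss with $N$ direction–level pairs, up to absolute constants on the logarithmic scale (Theorem 2). Finally, with $N=e^{o(p)}$ the best DQC can be asymptotically no better than a coin toss although the Bayes rate vanishes (Theorem 3). The lower bounds allow weights of either sign and any method of fitting.

We know of no earlier bounds of this kind. Boedihardjo and Xie (2026) give moment conditions under which a quadratic rule separates two log-concave distributions. Goyal and Rademacher (2009) found different convex bodies that single half-spaces barely distinguish. Kur, Dagan and Rakhlin (2019) showed that estimating a convex body takes exponentially many observations. Our lower bounds concern two translates of one distribution, and hold even when that distribution is known.

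Several of our tools are borrowed. The upper bounds use polytope approximation, chiefly the theorems of Macbeath (1951) and of Naszódi, Nazarov and Ryabogin (2020), with weights that imitate a decision list (Rivest, 1987). Counting sign patterns is a standard route to lower bounds for shallow networks (Maiorov and Meir, 2000). The small volume of polytopes with few vertices is classical (Bárány and Füredi, 1988; Carl and Pajor, 1988). Random intersections of half-spaces were used as extremal examples by Nazarov (2003).

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in Appendix A.

## 2. Methods

### 2.1 Notation and definitions

Let $p\ge2$. A *model* consists of a log-concave density $f$ on $\mathbb R^p$ and a shift $\delta\ne0$. The populations $\Pi^{(1)}$ and $\Pi^{(2)}$ have prior probability $1/2$ each. Their distributions $F^{(1)}$ and $F^{(2)}$ have densities $f(y)$ and $f(y-\delta)$. The misclassification rate of the rule that allocates the set $A$ to $\Pi^{(1)}$, and the Bayes rate, are
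$$
R(A)=\tfrac12\{1-F^{(1)}(A)+F^{(2)}(A)\},\qquad R^*=\tfrac12\int\min\{f(y),f(y-\delta)\}\,dy .
$$

We write $|K|$ for volume, $t_+=\max(t,0)$ and $\chi(t)=\min(t_+,1)$. A convex body is a compact convex set with non-empty interior. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

For a unit vector $u$ and $\theta\in(0,1)$, let $Q^{(k)}(\theta;u)$ be the $\theta$-quantile of $u^\top X$ under $F^{(k)}$. The quantile distance is $\Phi^{(k)}(\theta;z)=t_+-(1-\theta)t$, where $t=z-Q^{(k)}(\theta;u)$. Put
$$
D(y;\theta,u)=\Phi^{(2)}(\theta;u^\top y)-\Phi^{(1)}(\theta;u^\top y).
$$
The two quantiles differ by $a=u^\top\delta$. When $a>0$,
$$
D(y;\theta,u)=a\left\{1-\theta-\chi\left(\frac{u^\top y-Q^{(1)}(\theta;u)}{a}\right)\right\}. \tag{1}
$$

### 2.2 Classifiers with $N$ directions

A DQC with $N$ directions allocates $y$ to $\Pi^{(1)}$ when
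$$
\sum_{s=1}^N\omega_sD(y;\theta_s,u_s)>0 .
$$
Each direction comes with its own level, so $N=\sum_rS_r$ in the notation of Farcomeni et al. Let $R_N$ be the infimum of the misclassification rate over all levels, directions and real weights. Let $R_N^+$ be the infimum when the weights are non-negative. We study
$$
\Lambda(p,N)=\sup\frac{R_N}{R^*}\ \le\ \Lambda^+(p,N)=\sup\frac{R_N^+}{R^*},
$$
where the suprema are over all models in $\mathbb R^p$ with $R^*>0$. When $R^*=0$, a hyperplane separates the populations.

Our lower bounds hold for a larger family of rules. Let $\mathcal A_N$ consist of all sets
$$
\Big\{y:\ w_0+\sum_{s=1}^Nw_s\chi(\ell_s(y))>0\Big\},\qquad w_s\in\mathbb R,\quad \ell_s\text{ affine}.
$$
By (1), applied with the populations interchanged when the quantiles are in the opposite order, every DQC with $N$ directions belongs to $\mathcal A_N$. This remains true when the quantiles are replaced by arbitrary estimates.

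Some condition on the shape of $f$ is needed. Take $f$ uniform on $\bigcup_{j=1}^m[2j,2j+1]\times[0,1]^{p-1}$ and $\delta=(1,0,\dots,0)^\top$, so that $R^*=0$. A member of $\mathcal A_N$ meets each line in at most $2N+1$ intervals, so $R_N\to1/2$ as $m\to\infty$.

## 3. Theoretical results

### 3.1 Approaching the Bayes rate

A DQC with non-negative weights can compare the values of a convex function at $y$ and at $y-\delta$.

**Lemma 1.** *Let $\Psi=\sum_{j=1}^n(\ell_j)_+$ with each $\ell_j$ affine, let $w_0\in\mathbb R$, and put $A=\{y:w_0+\Psi(y-\delta)-\Psi(y)>0\}$. Then $R^+_{n+1}\le R(A)$ in every model.*

We build $\Psi$ from half-spaces that contain level sets of $f$. Call $(J,\rho)$ *admissible* if the following holds. Whenever $L$, $L'$ and $L\cap L'$ are convex bodies in $\mathbb R^p$, there are at most $J$ closed half-spaces, each containing $L$ or $L'$, whose intersection has volume at most $\rho|L\cap L'|$.

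**Lemma 2.** *If $(J,\rho)$ is admissible, $k\ge1$ is an integer and $T\ge p$, then*
$$
\Lambda^+(p,Jk+2)\le\rho\,\{e^{T/k}+(6J)^pe^{-T/2}\}.
$$

**Lemma 3.** *The following pairs are admissible:*

*(a) $J=p+2$ and $\rho=p^{2p}$;*

*(b) $J=4p\,5^m$ and $\rho=(Cp/m)^{p/2}$, for $m=1,\dots,p$;*

*(c) $J=\lfloor C^p\eta^{-(p-1)/2}\rfloor$ and $\rho=e^{2p\eta}$, for $0<\eta<1/2$.*

**Theorem 1.** *Let $p\ge2$ and $0<\epsilon\le1$. If $N\ge(Cp/\epsilon)^{p/2+1}$, then $R_N^+\le(1+\epsilon)R^*$ in every log-concave location model with equal priors and $R^*>0$.*

No smoothness, symmetry or independence is assumed. The number of directions does not depend on $f$, on $\delta$, or on how small $R^*$ is.

### 3.2 Optimal number of directions

For the lower bound we put an exponential density on a cone over a polytope, and shift it far along its axis. A good rule must then allocate almost all of the shifted cone to $\Pi^{(2)}$. We choose the vertices so that a rule in $\mathcal A_N$ can do this only by allocating most of a much larger circular cone to $\Pi^{(2)}$ as well.

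**Lemma 4.** *Let $p\ge3$ and $0<\epsilon<1$, and let the positive integer $n$ satisfy $\epsilon n/2>1+6Np\log_2(2n+1)$. Then*
$$
\Lambda(p,N)\ \ge\ \sup_{\text{models}}\ \inf_{A\in\mathcal A_N}\frac{R(A)}{R^*}\ \ge\ (1-\epsilon)\,v_n^{-(p-1)},
$$
*where the supremum is over models with $R^*>0$, and*
$$
v_n=\min\left\{\sqrt{\frac{2\log(n+1)}{p-1}},\ \ 1-\tfrac14(2n)^{-2/(p-2)}\right\}.
$$

The upper and lower bounds match, which gives our main result.

**Theorem 2.** *There are absolute constants $c$, $C$ and $p_0$ such that the following hold for $p\ge p_0$.*

*(i) If $N\le p-1$, then $\Lambda(p,N)=\infty$.*

*(ii) If $p+4\le N\le e^{p^2}$, then*
$$
c\,p\log\frac1{1-N^{-2/p}}\ \le\ \log\Lambda(p,N)\ \le\ \log\Lambda^+(p,N)\ \le\ C\,p\log\frac1{1-N^{-2/p}} .
$$

*(iii) If $p^2\le N\le e^p$, then, more precisely,*
$$
\left(\frac{cp}{\log N}\right)^{p/2}\le\Lambda(p,N)\le\Lambda^+(p,N)\le\left(\frac{Cp}{\log N}\right)^{p/2}.
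$$

**Corollary 1.** *For all sufficiently large $p$ and $e^{-p}\le\epsilon\le1$, the least $N$ with $\Lambda(p,N)\le1+\epsilon$ lies between $(cp/\epsilon)^{p/2}$ and $(Cp/\epsilon)^{p/2}$. The same holds for $\Lambda^+$.*

Thus a finite guarantee first appears at $N=p+O(1)$, but the worst-case ratio is still exponential in $p$ when $N=1000^p$. Allowing negative weights changes only the constants.

### 3.3 Asymptotic misclassification rate

The models in Lemma 4 have very small Bayes rates, so a large ratio does not by itself mean a large error. A second construction gives the largest possible absolute loss.

**Theorem 3.** *For every $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$ with the following property. For all sufficiently large $p$, there is a model, with $f$ uniform on a convex body, such that*
$$
R^*\le\epsilon\qquad\text{and}\qquad R(A)\ge\tfrac12-\epsilon\quad\text{for all }A\in\mathcal A_N,\ N\le e^{c_\epsilon p}.
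$$
*Consequently, if $\log N_p=o(p)$, there is a sequence of models with $R^*\to0$ and $R_{N_p}\to1/2$.*

The separation conditions in Theorem 3 of Farcomeni et al. therefore cannot be replaced by the requirement that the Bayes rate vanish, even for log-concave populations and optimally chosen directions, if the number of directions is subexponential.

Theorem 3 also covers fitted classifiers with any number of levels. Suppose that there are $n$ training observations and $S$ distinct directions, and that sample quantiles are order statistics. The total contribution of one direction is continuous and piecewise linear, with at most $n$ knots, and is constant beyond the extreme knots. The fitted rule therefore lies in $\mathcal A_{nS}$. If $nS\le e^{c_\epsilon p}$, its rate is at least $1/2-\epsilon$ for every training sample.

## 4. Conclusions

Under a log-concave location shift with equal priors, directional quantiles suffice to approach the Bayes rate, but a uniform guarantee costs $p^{p/2}e^{O(p)}$ directions. Farcomeni et al. regarded the size of a grid on the sphere as the main limitation of their method. Our results show that, in the worst case, no way of selecting directions avoids a cost of that kind.

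The upper bounds are existence statements. The directions, weights and possibly extreme levels depend on the model, and we do not address their estimation. We have not decided whether $\Lambda(p,N)$ is finite for $p\le N\le p+3$. We also do not know the exact number of directions at which $R^*\to0$ forces $R_N\to0$. By Theorems 3 and 1, $e^{o(p)}$ directions are too few and $(Cp)^{p/2}$ are enough.

## Appendix A - Proofs of Theorems

### A.1 Proof of Lemma 1

Consider a term $\ell(y-\delta)_+-\ell(y)_+$. It vanishes if $\ell$ is constant along $\delta$. Since $t_+=t+(-t)_+$, replacing $\ell$ by $-\ell$ changes the term only by a constant. Up to a constant, each term therefore equals
$$
-w\,\chi\{(u^\top y-q)/a\},\qquad w\ge0,\quad a=u^\top\delta>0,\quad q\in\mathbb R .
$$

Fix $\eta\in(0,1)$. Call a change in the function defining $A$ *harmless* if it only lowers the function, on a set of $F^{(1)}$-probability at most $\eta$, or only raises it, on a set of $F^{(2)}$-probability at most $\eta$. A harmless change increases $R$ by at most $\eta$.

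The function $Q^{(1)}(\cdot;u)$ maps $(0,1)$ onto the interior of the support of the projection, which is an interval. If $q$ lies to the right of this open interval, replace it by $q'=Q^{(1)}(1-\eta;u)$. This lowers the function only where $u^\top y>q'$. If $q$ lies to the left, replace it by $q'=Q^{(1)}(\eta;u)$. This raises the function only where $u^\top y<q'+a$. Both changes are harmless. By (1), the function is now a non-negative combination of at most $n$ terms $D$, plus a constant $b$.

To remove $b$, take $u=\delta/\|\delta\|$ and $a=\|\delta\|$. If $b>0$, replace $b$ by
$$
\frac{b}{a\eta}D(y;1-\eta,u)=b-\frac b\eta\,\chi\left(\frac{u^\top y-Q^{(1)}(1-\eta;u)}a\right).
$$
If $b<0$, replace it by
$$
\frac{|b|}{a\eta}D(y;\eta,u)=b+\frac{|b|}\eta\left\{1-\chi\left(\frac{u^\top y-Q^{(1)}(\eta;u)}a\right)\right\}.
$$
These changes are harmless too. Hence $R^+_{n+1}\le R(A)+(n+1)\eta$, and $\eta$ is arbitrary. ∎

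### A.2 Proof of Lemma 2

Take the upper semicontinuous version of $f$, which tends to zero at infinity. Since $R^*>0$, the function $\min\{f(y),f(y-\delta)\}$ attains a positive maximum $m$. Define
$$
V=-\log(f/m),\qquad M(y)=\max\{V(y),V(y-\delta)\}.
$$
Both functions are convex, and $\min M=0$. For $t>0$, the sets
$$
L_t=\{V\le t\},\qquad K_t=\{M\le t\}=L_t\cap(L_t+\delta)
$$
are convex bodies. Put $Z=\int e^{-M}=\int_0^\infty e^{-t}|K_t|\,dt$, so that $R^*=mZ/2$.

Let $t_i=iT/k$, and place the origin in the interior of $K_{t_1/2}$. For $i=1,\dots,k$, admissibility gives at most $J$ half-spaces $\{z^\top y\le1\}$, each containing $L_{t_i}$ or $L_{t_i}+\delta$. Their intersection $P_i$ satisfies $|P_i|\le\rho|K_{t_i}|$. Associate $\ell(y)=z^\top y-1$ with a half-space of the first kind, and $\ell(y)=z^\top(y+\delta)-1$ with one of the second kind. Let $\Psi_i$ be the sum of the functions $\ell_+$. Then $\Psi_i=0$ on $L_{t_i}$, and
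$$
\max\{\Psi_i(y),\Psi_i(y-\delta)\}\ge\|y\|_{P_i}-1, \tag{A.1}
$$
where $\|y\|_P=\inf\{r>0:y\in rP\}$.

At the last level we also have
$$
\Psi_k(y)>0\quad\Longrightarrow\quad V(y)\ge T+\frac{T}{2J}\Psi_k(y). \tag{A.2}
$$
To see this, take a half-space of the first kind and suppose that $s=z^\top y>1$. For $1/s<\lambda<1$, convexity and $V(0)\le T/2$ give
$$
T<V(\lambda y)\le\lambda V(y)+(1-\lambda)T/2 .
$$
Letting $\lambda\downarrow1/s$ gives $V(y)\ge T+T\ell(y)/2$. For a half-space of the second kind, the same argument applied to $V(\cdot-\delta)$ gives the same inequality whenever $\ell(y)>0$. Some $\ell(y)$ is at least $\Psi_k(y)/J$, so (A.2) follows.

We need one more affine function. Since $M\ge0$, the convex set $\{V<0\}$ is disjoint from its translate by $\delta$. If it is non-empty, choose a non-constant affine $\ell_0$ that is non-positive on the set and non-negative on the translate. Otherwise put $\ell_0=0$. Let $\Psi_0=(\ell_0)_+$, and for $W>0$ put
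$$
A_W=\Big\{y:\ W^{-1}+\sum_{i=0}^kW^i\{\Psi_i(y-\delta)-\Psi_i(y)\}>0\Big\}.
$$
As $W\to\infty$, the indicator of $A_W$ converges pointwise to that of a set $A$. Lemma 1 and dominated convergence give $R^+_{Jk+2}\le R(A)$.

Put $y^*=y-\delta$ for $y\in A$, and $y^*=y$ otherwise. Then
$$
R(A)/R^*=Z^{-1}\int e^{-V(y^*)}\,dy .
$$
If $j$ is the largest index for which $\Psi_j(y)$ and $\Psi_j(y-\delta)$ are not both zero, then $\Psi_j(y^*)$ equals the larger of these two values. This has three consequences.

- If $y\notin P_k$, then $V(y^*)\ge T+T(\|y\|_{P_k}-1)/(2J)$, by (A.1) and (A.2).
- If $y\notin P_i$, then $j\ge i$, and so $V(y^*)>t_i$.
- We have $V(y^*)\ge0$ almost everywhere. This is clear if $j$ exists or if $\{V<0\}$ is empty. Otherwise $y^*=y-\delta$ and, outside a hyperplane, $\ell_0(y)<0$. This gives $V(y-\delta)\ge0$.

Considering the largest $i$ with $y\notin P_i$, if there is one, we obtain almost everywhere
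$$
e^{-V(y^*)}\le\sum_{i=1}^k(e^{-t_{i-1}}-e^{-t_i})\,I(y\in P_i)+\exp\Big\{-T-\frac T{2J}(\|y\|_{P_k}-1)_+\Big\}.
$$
The integral of the sum is at most
$$
\rho\,e^{T/k}\sum_{i=1}^k(e^{-t_i}-e^{-t_{i+1}})|K_{t_i}|\le\rho\,e^{T/k}Z .
$$
Let $U$ be a standard exponential variable. By Minkowski's inequality, $(\mathrm E\,U^p)^{1/p}\le p$ and $T\ge p$, the last term has integral
$$
e^{-T}|P_k|\,\mathrm E(1+2JU/T)^p\le e^{-T}\rho\,|K_T|\,(3J)^p .
$$
Contracting $K_T$ by one half towards a minimiser of $M$ gives a subset of $K_{T/2}$. Hence $|K_T|\le2^p|K_{T/2}|\le2^pe^{T/2}Z$, which completes the proof. ∎

### A.3 Proofs of Lemma 3 and Theorem 1

Write $K^\circ=\{z:z^\top y\le1\text{ for all }y\in K\}$, and let $B$ be the unit ball. We use the following facts about convex bodies $K\subset\mathbb R^p$. Those without a citation can be found in Schneider (2014).

1. If the centroid of $K$ is the origin, then $-K\subset pK$. Every $K$ has an interior point, the Santaló point, about which its polar has centroid zero.
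2. $|K-K|\le4^p|K|$ (Rogers and Shephard, 1957).
3. If $B$ contains a polytope with at most $n$ vertices and at least a given fraction of its volume, then so does $K$ (Macbeath, 1951).
4. If $K=-K$, then $c^p|B|^2\le|K||K^\circ|\le|B|^2$. The lower bound is due to Bourgain and Milman (1987).
5. If the centroid of $K$ is the origin and $0<\eta<1/2$, there is a polytope $Q$ with at most $C^p\eta^{-(p-1)/2}$ vertices and $(1-\eta)K\subset Q\subset K$ (Naszódi et al., 2020).

Let $K=L\cap L'$, with the origin in its interior. Then $K^\circ=\operatorname{conv}(L^\circ\cup L'^\circ)$, so each $z\in K^\circ$ is a convex combination of a point of $L^\circ$ and a point of $L'^\circ$. Hence any half-space containing $K$ contains the intersection of a half-space containing $L$ and a half-space containing $L'$. We call this *splitting* the half-space.

*(a)* Put the origin at the centroid of $K$. Choose $z_1,\dots,z_p\in L^\circ\cup L'^\circ$ with the largest absolute determinant, and change coordinates so that they form the standard basis. Maximality gives $K^\circ\subset[-1,1]^p$, so $|K|\ge2^p/p!$. Since $\mathbf 1/p\in K^\circ$, Fact 1 gives $-\mathbf 1/p^2\in K^\circ$. Use the $p$ half-spaces $\{y_i\le1\}$, and split the half-space $\{\sum_i y_i\ge-p^2\}$. The intersection lies in a simplex of volume $(p+p^2)^p/p!\le p^{2p}|K|$.

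*(b)* Divide the coordinates into $b=\lceil p/m\rceil$ blocks of size at most $m$. The unit sphere of each block has a $1/2$-net with at most $5^m$ points, whose convex hull contains that block's ball of radius $1/2$. The convex hull of all these nets therefore contains $B/(2\sqrt b)$.

Let $K_0=K-K$. By Fact 3, after adding the opposite vertices, $K_0^\circ$ contains a symmetric polytope $Q$ with at most $2b5^m$ vertices and $|Q|\ge(2\sqrt b)^{-p}|K_0^\circ|$. Then $Q^\circ\supset K_0\supset K$, and Facts 4 and 2 give
$$
|Q^\circ|\le(2\sqrt b)^p\frac{|B|^2}{|K_0^\circ|}\le(Cp/m)^{p/2}|K| .
$$
Now split the half-spaces that define $Q^\circ$.

*(c)* Put the origin at the Santaló point of $K$ and apply Fact 5 to $K^\circ$. The polar of the resulting polytope lies between $K$ and $(1-\eta)^{-1}K$, and $(1-\eta)^{-p}\le e^{2p\eta}$. Splitting its half-spaces proves Lemma 3.

For Theorem 1, use (c) in Lemma 2 with
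$$
T=2p\log(6J)+2\log(1/\eta),\qquad k=\lceil T/\eta\rceil .
$$
The resulting bound is at most $e^{2p\eta}(e^\eta+\eta)\le e^{3p\eta}$. Since $T\le Cp^2\eta^{-1/2}$, there is an absolute $C_0\ge1$ such that, for $0<\eta<1/2$,
$$
N\ge C_0^p\,\eta^{-p/2-1}\quad\Longrightarrow\quad\Lambda^+(p,N)\le e^{3p\eta}. \tag{A.3}
$$
Take $\eta=\epsilon/(6p)$ and use $e^{\epsilon/2}\le1+\epsilon$. ∎

### A.4 Proof of Lemma 4

We first show that, for any set $S$ of $n$ points,
$$
\#\{A\cap S:A\in\mathcal A_N\}\le(n+1)^{6Np}. \tag{A.4}
$$
By Sauer's lemma, the positivity sets of an $m$-dimensional space of functions cut out at most $(n+1)^m$ subsets of $S$. There are therefore at most $(n+1)^{2N(p+1)}$ choices for the intersections of $S$ with all the sets $\{\ell_s>0\}$ and $\{\ell_s>1\}$. Given these, the restriction of $w_0+\sum_s w_s\chi(\ell_s)$ to $S$ lies in a fixed space of dimension at most $N(p+2)+1$. Since $N(3p+4)+1\le6Np$, this proves (A.4).

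Put $\nu=p-1$, and now let $B$ be the unit ball of $\mathbb R^\nu$. For a convex body $K\subset\mathbb R^\nu$, define the cone $\mathcal C(K)=\{(t,x):t>0,\ x\in tK\}$. Let $\mu_K$ be the distribution on this cone with log-concave density $e^{-t}/(\nu!\,|K|)$, and write $\mu=\mu_B$.

*Choice of the body.* Let $\mathcal G$ be the set of $n$-tuples that have a point in every $A\in\mathcal A_N$ with $\mu(A)>\epsilon$. The $\epsilon$-net theorem (Blumer et al., 1989) bounds $1-\mu^n(\mathcal G)$ by $2^{1-\epsilon n/2}$ times the largest number of subsets that $\mathcal A_N$ cuts out of $2n$ points. By (A.4) and the hypothesis, $\mu^n(\mathcal G)>0$.

Choose a tuple $((t_i,t_ix_i))_{i\le n}$, with $t_i>0$ and $x_i\in B$, in the support of the restriction of $\mu^n$ to $\mathcal G$. For $\gamma>0$ put
$$
K=\operatorname{conv}(0,x_1,\dots,x_n)+\gamma B .
$$
The tuple is interior to $\mathcal C(K)^n$, so $g=\mu^n\{\mathcal G\cap\mathcal C(K)^n\}$ is positive.

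Suppose that $A\in\mathcal A_N$ and $\mu(A)>\epsilon$. Every tuple in $\mathcal G\cap\mathcal C(K)^n$ has a point in $A\cap\mathcal C(K)$, so $g\le n\,\mu\{A\cap\mathcal C(K)\}$. Hence
$$
\mu(A)>\epsilon\quad\Longrightarrow\quad\mu_K(A)\ge\zeta:=\frac{g|B|}{n|K|}>0. \tag{A.5}
$$

*Choice of the shift.* Let $F^{(2)}=\mu_K$ and $\delta=(b,0)$ with $b>0$. Then $F^{(1)}$ has density $e^{-b-t}/(\nu!\,|K|)$ on $\mathcal C(K)-\delta$. This set contains $\mathcal C(K)$, so $R^*=e^{-b}/2$. It also increases to $\mathbb R^p$ as $b\to\infty$, because the origin is interior to $K$. Uniformly in $A$, therefore,
$$
\frac{R(A)}{R^*}=e^b\mu_K(A)+e^bF^{(1)}(A^c)\ge e^b\mu_K(A)+\frac{|B|}{|K|}\{1-\mu(A)-o(1)\}.
$$
By (A.5), the lower limit of $\inf_{A\in\mathcal A_N}R(A)/R^*$ as $b\to\infty$ is at least $(1-\epsilon)|B|/|K|$.

*Volume of the body.* Let $\xi$ be uniform on the unit sphere of $\mathbb R^\nu$. Urysohn's inequality (Schneider, 2014) gives
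$$
(|K|/|B|)^{1/\nu}\le\mathrm E\max_{x\in K}\xi^\top x=v+\gamma,\qquad v=\mathrm E\max(0,\xi^\top x_1,\dots,\xi^\top x_n).
$$
Since $\gamma$ is arbitrary, it remains to show that $v\le v_n$. The bound $\mathrm E\,e^{\lambda\xi^\top x}\le e^{\lambda^2/(2\nu)}$ for $x\in B$ gives $v\le\{2\log(n+1)/\nu\}^{1/2}$.

For the other bound, let $\tau(r)$ be the probability that the first coordinate of $\xi$ exceeds $r\in(0,1)$. The corresponding cap lies in a ball of radius $\sqrt{1-r^2}$. Surface area is monotone for convex bodies, so
$$
\tau(r)\le(1-r^2)^{(\nu-1)/2}. \tag{A.6}
$$
Define $r_0\in(0,1)$ by $1-r_0^2=(2n)^{-2/(\nu-1)}$. Then
$$
v\le\int_0^1\min\{1,n\tau(r)\}\,dr\le r_0+\frac{1-r_0}2\le1-\frac{1-r_0^2}4 .\qquad∎
$$

### A.5 Proofs of Theorem 2 and Corollary 1

*Part (i).* Let $F^{(2)}$ have independent standard exponential coordinates, and let $\delta=b\mathbf 1$ for a positive integer $b$. Then $R^*=e^{-pb}/2$. Any $A\in\mathcal A_{p-1}$ satisfies $A+v=A$ for some $v$ with $\|v\|_\infty=1$ and $\mathbf 1^\top v\le0$. Let $U=(0,1)^p$.

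If $|A\cap U|\ge1/2$, then $F^{(2)}(A)\ge e^{-p}/2$. Otherwise the sets $(U\setminus A)+jv$, for $j=0,\dots,b$, are disjoint subsets of $A^c$, each of volume at least $1/2$, on which $f\ge e^{-pb-p}$. In both cases $R(A)/R^*\ge(b+1)e^{-p}/2$. Let $b\to\infty$.

For the other parts, write $h=-p\log(1-N^{-2/p})$. Up to absolute constants, $h$ equals $p\log(ep/\log N)$ when $N\le e^p$. It equals $pN^{-2/p}$, again up to such constants, when $\log N$ is at least a fixed positive multiple of $p$. We take $p$ large throughout, and use that $\Lambda$ and $\Lambda^+$ are non-increasing in $N$.

*Upper bounds.* If $p+4\le N\le p^2$, apply Lemmas 2 and 3(a) with $k=1$ and $T=2p\log(6J)$. This gives $\log\Lambda^+\le Cp\log p\le Ch$.

If $p^2\le N\le e^p$, apply Lemmas 2 and 3(b) with
$$
m=\lfloor(\log N)/4\rfloor,\qquad k=\lceil2\log(6J)\rceil,\qquad T=kp .
$$
Here $J\le4N^{0.91}$, so $Jk+2\le N$. We obtain $\Lambda^+\le(Cp/m)^{p/2}(e^p+1)$, which gives the upper bounds in (ii) and (iii) in this range.

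If $e^p\le N\le e^{p^2}$, put $\eta=e^4C_0^2N^{-2/p}$. When $\eta\ge1/2$, we have $h\ge cp$, and the preceding case gives $\log\Lambda^+\le Cp$. When $\eta<1/2$, the bound $\eta^{-1}\le e^{2p}$ gives $C_0^p\eta^{-p/2-1}\le N$. Then (A.3) gives $\log\Lambda^+\le3p\eta\le Ch$.

*Lower bounds.* For $N\ge p$, Lemma 4 applies with $\epsilon=1/2$ and $n=N^3$. It yields
$$
\Lambda\ge\frac12\left\{\frac{p-1}{2\log(N^3+1)}\right\}^{(p-1)/2}\ge\left(\frac{c_0p}{\log N}\right)^{p/2}
$$
for an absolute $c_0\in(0,1/e)$. This completes (iii). If $\log N\le c_0^2p$, it also gives $\log\Lambda\ge(p/4)\log(p/\log N)\ge ch$.

If $c_0^2p\le\log N\le p^2$, Lemma 4 applies with $\epsilon=e^{-3p}$ and $n=\lceil e^{4p}N\rceil$. Because $\log N\le p^2$, we have $(2n)^{-2/(p-2)}\ge cN^{-2/p}$ and $N^{-2/p}\ge e^{-2p}$. Therefore
$$
\log\Lambda\ge-2e^{-3p}+\frac{p-1}4(2n)^{-2/(p-2)}\ge cpN^{-2/p}\ge ch .
$$

*The corollary.* The upper bound follows from Theorem 1, since $p/\epsilon\le e^{2p}$. For the lower bound, let $c\le1$ be the constant in (ii) and take $N=\lfloor(cp/\epsilon)^{p/2}\rfloor$. This lies in the range of (ii), so $\log\Lambda\ge cpN^{-2/p}\ge\epsilon>\log(1+\epsilon)$. ∎

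### A.6 Proof of Theorem 3

Keep $\nu$, $B$ and $\tau$ from A.4, and now let $\mu$ be uniform on the cylinder $[0,1]\times B$. We remove exponentially many slightly tilted caps from this cylinder.

Put $\beta=\epsilon/21$ and $\delta=(\beta,0)$. Choose $\gamma\in(0,\log2)$ so small that $\lambda=\gamma^{-3/2}$ satisfies
$$
\lambda(\cosh\gamma-1)\le\beta,\qquad\exp\{-\lambda(e^{\gamma\beta/2}-1)\}\le\beta . \tag{A.7}
$$
Put $s=\beta e^{-\lambda}$. Let $a\in(0,1)$ be a constant to be fixed below, and put $\kappa=a/(1-a^2)$.

A coordinate of a uniform unit vector has density proportional to $(1-r^2)^{(\nu-3)/2}$. Substituting $r=a+z/\nu$ and using dominated convergence gives
$$
\tau(a+z_\nu/\nu)/\tau(a)\to e^{-\kappa z}\qquad\text{whenever }\nu\to\infty\text{ and }z_\nu\to z. \tag{A.8}
$$

Let $n=\lceil\lambda/\tau(a)\rceil$. Take independent uniform unit vectors $\xi_i\in\mathbb R^\nu$ and independent fair signs $\sigma_i$, and define
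$$
H_i=\Big\{(t,x):\xi_i^\top x>a+\frac{\sigma_i\gamma t}{\kappa\nu}\Big\},\qquad K=([0,1]\times B)\setminus\bigcup_{i=1}^nH_i .
$$
The set $K$ is compact and convex.

*Expectations.* Write $y=(t,x)$ and $\|x\|=e^{-v/\nu}$. Under $\mu$, the variable $t$ is uniform and $v$ is an independent standard exponential, in every dimension. For fixed $t$ and $v$, (A.8) gives
$$
\mathrm P(y\in K)\to\exp\{-\lambda e^{-\kappa av}\cosh(\gamma t)\}.
$$
The half-space $H_i$ contains at least one of $y$ and $y-\delta$ exactly when $\xi_i^\top x$ exceeds the lower of their two thresholds. The probability that both points avoid every $H_i$ therefore tends to
$$
\exp\Big\{-\lambda e^{-\kappa av}\,\frac{e^{-\gamma(t-\beta)}+e^{\gamma t}}2\Big\}\le\exp\{-\lambda e^{-\kappa av}e^{\gamma\beta/2}\}.
$$
Now $e^{-\kappa av}\to1$ as $a\to0$. By bounded convergence and (A.7), we can fix $a$, depending only on $\epsilon$, so that for all large $p$
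$$
\int|\mathrm P(y\in K)-e^{-\lambda}|\,d\mu(y)\le2s,\qquad\mathrm E\,\mu\{K\cap(K+\delta)\}\le2s. \tag{A.9}
$$

*Concentration.* By (A.8), for large $p$ every realisation of $H_i$ satisfies $\mu(H_i)\le\tau\{a-\gamma/(\kappa\nu)\}\le2\tau(a)$. For a fixed set $A$, changing one $H_i$ therefore changes $\mu(A\cap K)$ by at most $2\tau(a)$. The bounded differences inequality (McDiarmid, 1989) gives
$$
\mathrm P\{|\mu(A\cap K)-\mathrm E\mu(A\cap K)|>s\}\le2\exp\Big\{-\frac{2s^2}{4n\tau(a)^2}\Big\}\le2\exp\Big\{-\frac{s^2}{2(\lambda+1)\tau(a)}\Big\}. \tag{A.10}
$$

Suppose that $m\ge2$ members of $\mathcal A_N$ have pairwise symmetric differences of $\mu$-measure greater than $s$. With positive probability, $n'=\lceil2(\log m)/s\rceil$ independent points from $\mu$ distinguish all of them. By (A.4),
$$
\log m\le6Np\log(n'+1)\le6Np\sqrt{4(\log m)/s},
$$
so $\log m\le144(Np)^2/s$. A maximal family of this kind approximates every member of $\mathcal A_N$ to within $s$.

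Take $c_\epsilon=a^2/8$ and $N=\lfloor e^{c_\epsilon p}\rfloor$. By (A.6), $1/\tau(a)\ge e^{a^2(p-2)/2}$, which is of larger order than $(Np)^2$. Apply (A.10) and a union bound to the maximal family, and then use (A.9). With probability tending to one,
$$
|\mu(A\cap K)-e^{-\lambda}\mu(A)|\le5s\qquad\text{for all }A\in\mathcal A_N. \tag{A.11}
$$
By Markov's inequality, $\mu\{K\cap(K+\delta)\}\le4s$ with probability at least $1/2$. Fix a $K$ with both properties, and let $f$ be uniform on it.

*Misclassification rates.* Taking $A=\mathbb R^p$ in (A.11) gives $|\mu(K)-e^{-\lambda}|\le5s$, and in particular $\mu(K)\ge e^{-\lambda}/2$. Therefore
$$
R^*=\frac{\mu\{K\cap(K+\delta)\}}{2\mu(K)}\le4\beta\le\epsilon .
$$
For every $A\in\mathcal A_N$,
$$
|F^{(1)}(A)-\mu(A)|=\frac{|\mu(A\cap K)-\mu(A)\mu(K)|}{\mu(K)}\le\frac{10s}{e^{-\lambda}/2}=20\beta .
$$
The family $\mathcal A_N$ is closed under translation, $F^{(2)}(A)=F^{(1)}(A-\delta)$, and $|\mu(A)-\mu(A-\delta)|\le\beta$. Hence $|F^{(1)}(A)-F^{(2)}(A)|\le41\beta$, and so $R(A)\ge1/2-\epsilon$. The last assertion of the theorem follows by letting $\epsilon$ decrease to zero sufficiently slowly with $p$. ∎
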